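# Factor-Space Descent: A Short Convergence Proof for FedPA-LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPA-LoRA is a federated fine-tuning method in which clients keep their low-rank factors between rounds and are pulled toward a shared product. Jeon et al. (2026) prove an $\mathcal O((T\tau)^{-1/2})$ stationarity rate for $T$ rounds of $\tau$ local steps. Their proof follows each step in weight space, where the update is quadratic in the stochastic gradient and produces cubic and quartic remainders. We give a simpler proof in factor space, where each step is ordinary stochastic gradient descent and a single Lipschitz estimate replaces the expansion. The proof is self-contained and gives the full theorem under the original assumptions. It needs no upper bound on the step size, uses only second moments of the stochastic gradients, and carries over to heterogeneous ranks without a new descent estimate.

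## 1 Introduction

Adapting a large language model often calls for data that cannot be collected in one place. Federated learning lets the data holders train together by exchanging model updates (McMahan et al., 2017). Low-Rank Adaptation (LoRA) keeps these updates small by writing them as a product $BA$ of two thin matrices (Hu et al., 2022). FedPA-LoRA (Jeon et al., 2026) combines the two. Each client trains its own factors with a penalty on the distance from their product to a global reference, and the server refreshes this reference by a truncated singular value decomposition (SVD).

The factorization makes the analysis awkward, because the loss is assumed smooth in the weights while the algorithm moves the factors. Jeon et al. convert each factor step into a weight step. They expand the new product, substitute it into the weight-space descent inequality, bound a cubic cross term and three squared terms, and use $\eta\le1$ to merge different powers of the step size. This computation is the longest part of their proof, and it is repeated for heterogeneous ranks.

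**Contributions.** We transfer the smoothness to the factors and leave the step as it is. The Jacobian of $(B,A)\mapsto BA$ is linear in the factors and bounded by their norm, and no other property of it is needed.

- We prove the main theorem of Jeon et al. in full, without expanding the updated product and without any cubic or quartic remainder.
- We show that the restriction $\eta\le1$ can be dropped and that a second-moment bound on the stochastic gradients suffices. We also recover their explicit constant, with a slight improvement.
- We derive their heterogeneous-rank theorem from the same one-step inequality.

## 2 Related Work

We describe the two lines of work on which the proof draws.

### 2.1 Convergence of LoRA

Analyses of LoRA differ mainly in the space where they apply smoothness. ***(i)* Weight-space analyses** expand the product of the updated factors, as in FedSA-LoRA (Guo et al., 2025) and FedPA-LoRA. They thereby sidestep the failure of global smoothness in the factors (Sun et al., 2024). ***(ii)* Bounded factor-space analyses** use the fact that smoothness returns on bounded sets. Saadati et al. (2025, Lemma 1) prove this for decentralized LoRA, and Wang et al. (2026) prove it on a ball in order to study normalized methods. Both estimates are forms of the usual rule for the smoothness of a composition; see, for example, Ghadimi et al. (2020). ***(iii)* Unbounded factor-space analyses** do without bounds on the factors. Mu and Klabjan (2026) treat the two factors as one variable and obtain a descent inequality with cubic and quartic terms. They also point out that assuming bounded factors essentially reduces LoRA to the classical smooth case.

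### 2.2 Penalty-Based Federated Learning

Hanzely and Richtárik (2020) couple persistent local models through a quadratic penalty, so that local training and averaging act on one objective. Jeon et al. use an objective of this kind for LoRA products and observe that the truncated SVD cannot increase it.

**Our work.** We apply approach *(ii)* to FedPA-LoRA, uniformly over its changing references. We anchor the estimate at the current iterate, so gradient bounds are needed only where Jeon et al. assume them. What remains is the classical telescoping argument for stochastic gradient descent (Ghadimi and Lan, 2013). The joint objective, its monotonicity under aggregation, and its lower bound are due to Jeon et al., and we reprove the last two. The individual tools are known; our contribution is the shorter route to the theorem, of which we know no proof other than the original.

## 3 Motivating Example

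The difference between the two routes is already visible for scalars. Let $\ell(b,a)=\phi(ba)$ with $\phi$ twice differentiable. Given an estimate $h$ of $\phi'(ba)$, one step is $(b^+,a^+)=(b,a)-\eta h\,(a,b)$.

### 3.1 The Step in Weight Space

The weight moves by
$$
b^+a^+-ba=-\eta h(a^2+b^2)+\eta^2h^2ab .
$$
Inserting this into a quadratic upper bound for $\phi$ gives a polynomial of degree four in $\eta h$. All of its higher-order terms must then be controlled.

### 3.2 The Step in Factor Space

The factors move along a straight segment, and
$$
\nabla^2\ell(b,a)=\phi''(ba)\begin{pmatrix}a^2&ab\\ab&b^2\end{pmatrix}+\phi'(ba)\begin{pmatrix}0&1\\1&0\end{pmatrix}
$$
has operator norm at most $|\phi''|(a^2+b^2)+|\phi'|$. If both ends of the segment lie in a ball, so does the whole segment. The curvature along the step is then bounded, and there is only one remainder, which is quadratic. Our proof is the matrix version of this observation, written without second derivatives.

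## 4 Proposed Analysis of FedPA-LoRA

There are $N$ clients with losses $f_i$, a frozen weight $W_0\in\mathbb R^{d\times d}$, and a penalty weight $\lambda>0$. As in the main theorem of Jeon et al., all clients take part in every round, all ranks equal $r$, and the server reconstruction is exact.

We write $\|\cdot\|$ for the Frobenius norm. For a pair $V=(B,A)\in\mathbb R^{d\times r}\times\mathbb R^{r\times d}$, we put $\|V\|^2=\|B\|^2+\|A\|^2$ and $P(V)=BA$.

### 4.1 Local Updates

All clients start from the same pair, whose product is the initial reference $X_g^{(0)}$. The objective of client $i$ in round $t\in\{1,\dots,T\}$ is
$$
\mathcal L_i^{(t)}(V)=f_i\big(W_0+P(V)\big)+\frac\lambda2\big\|P(V)-X_g^{(t-1)}\big\|^2. \tag{1}
$$
The client resumes from $V_i^{(t,0)}=V_i^{(t-1)}$ and takes the steps
$$
V_i^{(t,k+1)}=V_i^{(t,k)}-\eta\,g_i^{(t,k)},\qquad k=0,\dots,\tau-1 .
$$
Here $g_i^{(t,k)}$ is the gradient of (1) at $V_i^{(t,k)}$, with $\nabla f_i$ replaced by a mini-batch estimate. We set $V_i^{(t)}=V_i^{(t,\tau)}$ and $X_i^{(t)}=P(V_i^{(t)})$.

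### 4.2 Server Aggregation

The new reference $X_g^{(t)}$ is the rank-$r$ truncated SVD of $\overline X^{(t)}=\frac1N\sum_iX_i^{(t)}$. By the theorem of Eckart and Young (1936),
$$
X_g^{(t)}\in\operatorname*{arg\,min}_{\operatorname{rank}(Z)\le r}\big\|\overline X^{(t)}-Z\big\|. \tag{2}
$$

### 4.3 Convergence Analysis

The joint objective and the stationarity measure are
$$
\Psi^{(t)}=\frac1N\sum_{i=1}^N\Big[f_i\big(W_0+X_i^{(t)}\big)+\frac\lambda2\big\|X_i^{(t)}-X_g^{(t)}\big\|^2\Big],
$$
$$
\mathcal S=\frac1{NT\tau}\sum_{t=1}^T\sum_{i=1}^N\sum_{k=0}^{\tau-1}\mathbb E\big\|\nabla\mathcal L_i^{(t)}(V_i^{(t,k)})\big\|^2 .
$$
Since $\|\nabla\mathcal L\|^2=\|\nabla_B\mathcal L\|^2+\|\nabla_A\mathcal L\|^2$, this is exactly the quantity bounded by Jeon et al. We work under their four assumptions.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L_s$-Lipschitz.

**Assumption 2 (Stochastic gradients).** At each local step, the mini-batch estimate of $\nabla f_i$ is unbiased given the current iterates and has norm at most $G_f$.

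**Assumption 3 (Bounded factors).** All local iterates satisfy $\|A_i^{(t,k)}\|\le C_A$ and $\|B_i^{(t,k)}\|\le C_B$.

**Assumption 4 (Lipschitz losses).** Each $f_i$ is $L_c$-Lipschitz.

As in the original proof, Assumption 3 includes the end-of-round iterates $k=\tau$. We abbreviate
$$
C^2=C_A^2+C_B^2,\qquad L=L_s+\lambda,\qquad G=G_f+2\lambda C_AC_B,\qquad \Lambda=LC^2+G .
$$

**Theorem 1 (Homogeneous ranks).** *Let Assumptions 1–4 hold. Let $\Psi^\star$ be a lower bound for $\frac1N\sum_if_i$, and let $D>0$ satisfy $\mathbb E[\Psi^{(0)}]-\Psi^\star\le D$. Put $\widetilde D=D+L_cC_AC_B$ and $M_\lambda=\frac12\Lambda C^2G^2$. Then, for any $\eta>0$,*
$$
\mathcal S\le\frac{\widetilde D}{\eta T\tau}+M_\lambda\eta. \tag{3}
$$
*In particular, $\eta=\sqrt{\widetilde D/(M_\lambda T\tau)}$ gives $\mathcal S\le2\sqrt{\widetilde DM_\lambda/(T\tau)}$.*

For $\eta\le1$, this is Theorem 1 of Jeon et al., which asserts (3) for some constant determined by $L_s,\lambda,G_f,C_A,C_B$. The next proposition records by-products of the proof. Part (i) shows that the particular constant computed in their appendix is recovered as well.

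**Proposition 1 (Refinements).** *In the setting of Theorem 1:*

*(i) The constant $M_\lambda$ may be replaced by $C_AC_BG^3+\frac12LC^4G^2$. This is smaller than the constant of Jeon et al.,*
$$
C_AC_BG^3+\tfrac32L\big[(C_A^4+C_B^4)G^2+C_A^2C_B^2G^4\big].
$$

*(ii) Theorem 1 remains true if the norm bound in Assumption 2 is weakened to a bound $G_f^2$ on the conditional second moment.*

*(iii) If the mini-batch estimates have conditional variance at most $\sigma^2$ and $\eta\le1/\Lambda$, then $\mathcal S\le 2\widetilde D/(\eta T\tau)+\Lambda C^2\sigma^2\eta$.*

Appendix A contains the whole proof of Theorem 1. Appendix B proves Proposition 1, and Appendix C treats heterogeneous ranks.

## 5 Comparison of Proofs

Table 1 lists what the change of viewpoint removes. Both proofs use the same joint objective and the same property (2) of the server.

**Table 1:** The one-step estimate in the two proofs.

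| | Jeon et al. (2026) | This paper |
|---|---|---|
| Descent inequality applied to | weights | factors |
| Expansion of the updated product | three terms, substituted twice | none |
| Remainders to bound | four | one |
| Highest power of the stochastic gradient | fourth | second |
| Step-size condition | $\eta\le1$ | none |
| Estimate for heterogeneous ranks | derived again | reused |

## 6 Conclusion

Under the assumptions of Jeon et al., FedPA-LoRA is stochastic gradient descent on an objective that is smooth along every step, interleaved with server updates that cannot increase that objective. This description gives their convergence theorem directly. As in the original, boundedness of the factors remains a hypothesis on the trajectory.

# Appendices

- **A.** Complete proof of Theorem 1, independent of the other appendices.
- **B.** Proof of the refinements in Proposition 1.
- **C.** Extension to heterogeneous ranks.

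## A Convergence Analysis: Homogeneous Setting

### A.1 Preliminaries

The derivative of $P$ at $V=(B,A)$ is the map $J_V(B',A')=B'A+BA'$. It depends linearly on $V$. By submultiplicativity and the Cauchy–Schwarz inequality, it and its adjoint satisfy
$$
\|J_V^*\|_{\rm op}=\|J_V\|_{\rm op}\le\|V\|. \tag{4}
$$
Hence $P$ is $C$-Lipschitz on the convex ball $\mathcal B=\{V:\|V\|\le C\}$, which contains every iterate.

Every local product has norm at most $C_AC_B$. So does every reference, because $X_g^{(0)}$ is a local product and the bound survives both averaging and discarding singular values.

### A.2 Proof of Theorem 1

**One-Step Descent.** Fix $i,t,k$, and write $\ell=\mathcal L_i^{(t)}$, $V=V_i^{(t,k)}$ and $g=g_i^{(t,k)}$. The chain rule gives $\nabla\ell(U)=J_U^*H(U)$, where
$$
H(U)=\nabla f_i\big(W_0+P(U)\big)+\lambda\big(P(U)-X_g^{(t-1)}\big)
$$
is $LC$-Lipschitz on $\mathcal B$ by Assumption 1. Likewise $g=J_V^*\widehat H$, where $\widehat H$ is the mini-batch version of $H(V)$. The mini-batch estimate of $\nabla f_i$, and hence its mean, has norm at most $G_f$. Therefore $\|\widehat H\|\le G$ and $\|H(V)\|\le G$.

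For $U\in\mathcal B$, linearity of $J$ and (4) give
$$
\|\nabla\ell(U)-\nabla\ell(V)\|=\big\|J_U^*\big(H(U)-H(V)\big)+J_{U-V}^*H(V)\big\|\le\Lambda\|U-V\|. \tag{5}
$$
Both $V$ and $V-\eta g$ are iterates, so the segment between them lies in $\mathcal B$. Applying (5) along it,
$$
\ell(V-\eta g)-\ell(V)=-\int_0^\eta\langle\nabla\ell(V-sg),g\rangle\,ds\le-\eta\langle\nabla\ell(V),g\rangle+\frac{\Lambda\eta^2}2\|g\|^2. \tag{6}
$$
Since $g$ has conditional mean $\nabla\ell(V)$ and $\|g\|\le CG$, the right side has expectation at most $-\eta\,\mathbb E\|\nabla\ell(V)\|^2+M_\lambda\eta^2$.

**Server Step.** Clients keep their factors, so the average of their objectives at the start of round $t$ is $\Psi^{(t-1)}$. For the end of the round, note that $\|X-Z\|^2-\|X-Z'\|^2$ is affine in $X$ and so commutes with averaging over clients. Thus
$$
\Psi^{(t)}-\frac1N\sum_{i=1}^N\mathcal L_i^{(t)}(V_i^{(t)})=\frac\lambda2\Big(\big\|\overline X^{(t)}-X_g^{(t)}\big\|^2-\big\|\overline X^{(t)}-X_g^{(t-1)}\big\|^2\Big)\le0, \tag{7}
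$$
by (2), since $X_g^{(t-1)}$ has rank at most $r$.

**Telescoping.** Take expectations in (6), average over clients, and sum over all steps and rounds, using (7) at the end of each round. This gives
$$
\eta T\tau\,\mathcal S\le\mathbb E\big[\Psi^{(0)}-\Psi^{(T)}\big]+T\tau M_\lambda\eta^2. \tag{8}
$$
The penalty is nonnegative, so Assumption 4 yields $\Psi^{(T)}\ge\frac1N\sum_if_i(W_0)-L_cC_AC_B\ge\Psi^\star-L_cC_AC_B$. The expectation in (8) is therefore at most $\widetilde D$. Dividing by $\eta T\tau$ proves (3), and the stated step size makes its two terms equal. $\square$

## B Proof of Proposition 1

**(i)** Put $U=V-sg$ with $0\le s\le\eta$. Pair the decomposition in (5) with $g$ before taking norms:
$$
\langle\nabla\ell(V)-\nabla\ell(U),g\rangle\le sLC^2\|g\|^2+s\langle H(V),J_g\,g\rangle\le s\big(LC^4G^2+2C_AC_BG^3\big).
$$
The last step uses $J_g\,g=2P(g)$ and $g=(\widehat HA^\top,B^\top\widehat H)$, where $V=(B,A)$. Integrating over $s$ replaces the remainder in (6) by $\eta^2$ times the claimed constant. The comparison follows from $C^4\le2(C_A^4+C_B^4)$.

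**(ii)** Jensen's inequality still gives $\|H(V)\|\le G$, so (5) and (6) hold. Minkowski's inequality gives $\mathbb E\|\widehat H\|^2\le G^2$, and hence $\mathbb E\|g\|^2\le C^2G^2$. This is all that (8) requires.

**(iii)** By (4), the conditional second moment of $g$ is at most $\|\nabla\ell(V)\|^2+C^2\sigma^2$. For $\eta\le1/\Lambda$, the right side of (6) thus has expectation at most $-\frac\eta2\mathbb E\|\nabla\ell(V)\|^2+\frac12\Lambda C^2\sigma^2\eta^2$. Summing as in (8) gives the claim. $\square$

## C Convergence Analysis: Heterogeneous Setting

### C.1 Setup and Result

Client $i$ now has local rank $r_i$ and reference rank $R_i$, and all initial products are zero. The server truncates $\overline X^{(t)}$ to rank $R_g=\max_iR_i$ to obtain $X_g^{(t)}$. Client $i$ receives the rank-$R_i$ truncated SVD $X_{g,i}^{(t)}$ of $X_g^{(t)}$. Its objective $\mathcal L_i^{(t)}$ is (1) with $X_{g,i}^{(t-1)}$ in place of $X_g^{(t-1)}$, and $\mathcal S$ is defined from these objectives. Following Jeon et al., let
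$$
\delta^2=\mathbb E\Big[\sup_t\max_i\big\|X_g^{(t)}-X_{g,i}^{(t)}\big\|^2\Big].
$$

**Theorem 2 (Heterogeneous ranks).** *In this setting, with the assumptions and constants of Theorem 1, for any $\eta>0$,*
$$
\mathcal S\le\frac{2\widetilde D}{\eta T\tau}+2M_\lambda\eta+\lambda^2C^2\delta^2 .
$$

For $\eta\le1$, this is Theorem 2 of Jeon et al. We keep their device of comparing with the objective built on the full reference.

### C.2 Proof of Theorem 2

Define $\ell$ by the right side of (1), with the full reference $X_g^{(t-1)}$, and define $H$ as before. Let $g=J_V^*\widehat H$ be the direction that the client actually uses. Truncation does not increase norms, so $\|\widehat H\|\le G$ and $\|H(V)\|\le G$ still hold. Inequality (6) does not require $g$ to be unbiased for $\nabla\ell(V)$, so it remains valid. Inequality (7) holds for the full-reference objectives, with $R_g$ in place of $r$.

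Write $u=\nabla\ell(V)$, and let $v=\nabla\mathcal L_i^{(t)}(V)$, which is the conditional mean of $g$. The summation in Appendix A.2 now shows that the average of $\mathbb E\langle u,v\rangle$ over $i,t,k$ is at most $\widetilde D/(\eta T\tau)+M_\lambda\eta$. Moreover,
$$
\|v\|^2\le2\langle u,v\rangle+\|u-v\|^2,\qquad u-v=\lambda J_V^*\big(X_{g,i}^{(t-1)}-X_g^{(t-1)}\big).
$$
By (4), $\mathbb E\|u-v\|^2\le\lambda^2C^2\delta^2$. Taking expectations and averaging over $i,t,k$ proves the theorem. $\square$
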